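# Singular Vectors of the Degree-Corrected Laplacian in the Extended Planted Partition Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaudhuri, Chung and Tsiatas introduced the degree-corrected random-walk Laplacian and proposed clustering with its bottom right *singular* vectors. Later work studies eigenvectors. The matrix is not symmetric, and we ask what its singular vectors find.

We answer this for the Extended Planted Partition (EPP) model with general degrees and cluster sizes. The Laplacian can be polynomially far from its population version in spectral norm, contrary to a lemma in the original analysis. Nevertheless all of its singular values concentrate, up to a factor $1+o(1)$, around those of an explicit deterministic matrix of twice the size. The same matrix describes the right singular subspaces.

This yields a sharp threshold at which the singular vectors switch from clusters to hubs. For power-law degrees with any exponent above $2$, they miss the clusters when the correction equals the average degree, although the eigenvectors find them. We also prove a localization inequality valid on every graph, and we find the order of the extreme ratios between the singular gap and the spectral gap of a random walk.

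**Keywords:** Spectral clustering, random-walk Laplacian, singular vectors, localization

## 1. Introduction

When degrees are skewed, the leading eigenvectors of the adjacency matrix settle on the nodes of largest degree (Mihail and Papadimitriou, 2002). Dividing by the degrees removes this effect, but it amplifies the noise at nodes of small degree. Chaudhuri, Chung and Tsiatas (2012), henceforth CCT, addressed both problems with the matrix
$$\hat\Delta' = I-(\hat T+\tau I)^{-1}\hat A,$$
where $\hat A$ is the adjacency matrix and $\hat T$ holds the degrees. Their algorithm uses the bottom $k$ right singular vectors of $\hat\Delta'$. They report better bounds for this choice than for the symmetric normalization.

Degree correction has since been studied in depth, but through eigenvectors. The only guarantee we know for the singular vectors is the original one. It rests on Lemma 15 of CCT, whose second part says that a diagonal similarity preserves the norm of a symmetric matrix. That statement is false: $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ is diagonally similar to $\left(\begin{smallmatrix}0&2\\1/2&0\end{smallmatrix}\right)$. The concentration bound derived from it, their Lemma 6, is also false, as we show in Section 4.

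In this paper we determine what the singular value decomposition of $\hat\Delta'$ does. Let $h_v$ be the typical length of the noise in column $v$. This length is large when $v$ is a hub, because the entries of that column are divided by the degrees of the *neighbors* of $v$. Let $H=\mathrm{diag}(h_v)$, and let $\Delta'$ be the population Laplacian. We prove that $\hat\Delta'$ behaves like the deterministic matrix
$$\tilde\Delta=\begin{pmatrix}\Delta'&0\\-H&I\end{pmatrix},$$
in which each node is joined to a private extra coordinate, its *shadow*. The error has the order $\tilde O(1/\sqrt\tau)$ that CCT claimed, but it is multiplicative. It applies to all singular values at once, however small or large they are.

It follows that clusters and hubs compete for the bottom of the singular spectrum. When the clusters share a degree sequence, we locate the transition. Up to a constant factor, the singular vectors tolerate no larger a hub than the unnormalized adjacency matrix does.

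Standard perturbation theory does not give these results, since the noise may be huge while the singular values of interest are tiny. The key observation is that the noise is close to a matrix whose square is zero. We construct that matrix one degree scale at a time, and we compare both the Laplacian and its inverse with the resulting model.

Finally, we give bounds that need no random model. They show that the singular vectors also fail at bounded average degree, and that they satisfy no Cheeger inequality.

## 2. Preliminaries

**Extended Planted Partition Model.** The $n$ nodes are divided into clusters $V_1,\dots,V_k$, and node $u$ has a weight $d_u>0$. Edges appear independently. The probability $A_{uv}$ of an edge is $d_upd_v$ inside a cluster and $d_uqd_v$ between clusters. Loops are allowed and count once, so $A=\mathbb E\hat A$ has rank at most $k$. Write $w_u=\mathbb E\deg(u)$ and $W=\sum_u w_u$. We assume throughout that
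$$k\le\sqrt n,\qquad A_{uv}\le \tfrac12,\qquad w_u\ge1,\qquad 1/r_0\le p/q\le r_0 .$$
The constants $c,C$, and those implicit in $\asymp$, depend only on $r_0$. In particular,
$$A_{uv}\asymp w_uw_v/W,\qquad w_{\max}^2\le CW. \tag{1}$$

**Symmetric Model.** We call the model *symmetric* if $k\ge2$ and $p/q>1$ are fixed and every cluster has the same multiset of weights. In this case constants may depend on $k$ and $p/q$.

**Laplacians.** Fix $\tau>0$, which may be arbitrarily small. Let $T=\mathrm{diag}(w)$, $S=T+\tau I$ and $\hat S=\hat T+\tau I$. Put
$$X=S^{-1}A,\qquad \Delta'=I-X,\qquad \hat\Delta'=I-\hat S^{-1}\hat A .$$
We also use $L=T-A$, $\hat L=\hat T-\hat A$ and $L_\tau=L+\tau I$.

**Hub Strengths.** Write $S_u=w_u+\tau$ and $s=w_{\min}+\tau$. Define
$$h_v^2=\sum_u\frac{A_{uv}(1-A_{uv})}{S_u^2},\qquad h=\max_v h_v,\qquad \mu=\frac1W\sum_u\frac{w_u}{S_u^2}.$$
By (1),
$$h_v^2\asymp\mu w_v,\qquad \mu\le s^{-2}. \tag{2}$$

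**Notation.** The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbf P_{\mathcal U}$ is the orthogonal projection onto $\mathcal U$. For a failure probability $\delta\in(0,1)$, put
$$\ell=\ln(2n/\delta),\qquad \epsilon=\sqrt{\ell/s},\qquad \zeta=\epsilon\sqrt{\ln(1/\epsilon)} .$$
We measure how small a singular value is by $\psi(\sigma)=1/\sigma-\sigma$. For a square matrix $M$ and $\sigma>0$, let
$$F_\sigma(M)=(I+M^\top M/\sigma^2)^{-1}.$$
This is a smoothed projection onto the right singular vectors of $M$ with singular value below $\sigma$.

## 3. Algorithm

We study the part of the CCT algorithm that computes a subspace. CCT apply it to the subgraph on a random half of the nodes, which is again an EPP graph. We analyze it on the graph it is given, and we do not analyze the later labelling step.

> **Algorithm 1: Subspace Computation (Steps 2 and 3 of CCT)**
>
> *Input:* A graph, an integer $k$, and a correction $\tau$.
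>
> 1. Form $\hat\Delta'=I-\hat S^{-1}\hat A$.
> 2. Return the span $\hat{\mathcal U}$ of the right singular vectors for its $k$ smallest singular values.

Let $\mathcal U$ be the corresponding subspace for $\Delta'$. In the symmetric model it can be written down. Choose vectors $\chi_1=\mathbf 1,\chi_2,\dots,\chi_k$ that are constant on clusters and orthonormal for the uniform measure on clusters. With entrywise operations, put
$$a_i=\frac{\chi_i\,w/S}{\|w/S\|},\qquad b_i=\frac{\chi_i\,w}{\|w\|},\qquad \alpha=\frac{\|w\|\,\|w/S\|}{W},\qquad \rho=\frac1W\sum_u\frac{w_u^2}{S_u}.$$
Both families are orthonormal, and $\langle a_i,b_j\rangle=\delta_{ij}\rho/\alpha$. Let $\theta_1=1$, and for $i\ge2$ let $\theta_i=\theta=(p-q)/(p+(k-1)q)$. Then $X=\alpha\sum_i\theta_ia_ib_i^\top$, so
$$\Delta'^{-1}=I+\sum_i\gamma_i\,a_ib_i^\top,\qquad \gamma_i=\frac{\theta_i\alpha}{1-\theta_i\rho}. \tag{3}$$
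The vectors $a_2,\dots,a_k$ are the informative right eigenvectors of $\Delta'$. The vectors $b_2,\dots,b_k$ span the differences between the cluster means used by CCT.

By Lemma 11 in the Appendix, $\mathcal U$ has a basis of vectors of the form $\chi_i$ times a positive function of $w$, and $\|\mathbf P_{\mathcal U}a_i\|\ge1/\sqrt2$. The $k$-th smallest singular value $\sigma_*$ of $\Delta'$ satisfies
$$\frac1{\sigma_*}=\frac{\gamma_2}{2}+\sqrt{\frac{\gamma_2^2}{4}+\frac1{1-\theta\rho}},\qquad \psi(\sigma_*)\asymp\alpha .$$

Along a sequence of symmetric models, we say that Algorithm 1

- *succeeds* if $\|\mathbf P_{\hat{\mathcal U}}-\mathbf P_{\mathcal U}\|\to0$ in probability, and
- *fails* if $\|\mathbf P_{\hat{\mathcal U}}a_i\|\to0$ in probability for every $i\ge2$.

## 4. Analysis

The first theorem holds for arbitrary cluster sizes and does not require symmetry.

**Theorem 1 (Deterministic Equivalent)** *Suppose that $\epsilon\le c$. With probability at least $1-\delta$, the following statements hold.*

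1. *There is an orthogonal $2n\times2n$ matrix $O$, which fixes $(g,0)$ for all $g$ in the row or column space of $X$, such that*
$$\sup_{\sigma>0}\ \Big\|F_\sigma\big(O^\top(\hat\Delta'\oplus I_n)O\big)-F_\sigma(\tilde\Delta)\Big\|\le C\zeta .$$
2. *The ordered singular values $\hat\sigma_j$ of $\hat\Delta'\oplus I_n$ and $\tilde\sigma_j$ of $\tilde\Delta$ satisfy $|\ln(\hat\sigma_j/\tilde\sigma_j)|\le C\zeta$ for all $j\le 2n$.*

Apart from a matrix of rank at most $k$, $\tilde\Delta$ is the direct sum of the blocks $\left(\begin{smallmatrix}1&0\\-h_v&1\end{smallmatrix}\right)$. Such a block has singular values $\sigma$ and $1/\sigma$, where $\psi(\sigma)=h_v$. So, up to a shift of $k$ in the index, each node with $h_v\gg1$ produces a singular value close to $1/h_v\asymp(\mu w_v)^{-1/2}$. The square-root law of Mihail and Papadimitriou, which normalization removes from the eigenvalues, survives in the singular values.

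For an example, give each of two equal clusters one node of expected degree $n^{1/3}$. Give all other nodes expected degree $\ln^2n$, and take $\tau=\ln^2n$. Then $\|\Delta'\|=O(1)$, while Theorem 1 gives $\|\hat\Delta'\|\ge n^{1/6-o(1)}$. Lemma 6 of CCT would give $\|\hat\Delta'-\Delta'\|=o(1)$.

We now turn to the output of the algorithm, starting with power laws.

**Theorem 2 (Main Theorem, power-law degrees)** *Consider symmetric models in which the number of nodes with $w_u\in[x,2x]$ is of order $n(x/w_{\min})^{1-\beta}$, uniformly for $w_{\min}\le x\le w_{\max}/2$, where $\beta>2$ is fixed. Suppose that*
$$\ln^2n\le w_{\min}\le n^{o(1)},\qquad w_{\max}\ge n^{\Omega(1)},\qquad w_{\min}+\tau=w_{\max}^{\,\omega+o(1)}$$
*for a fixed $\omega\in[0,1)$. Then Algorithm 1 succeeds if $(1+\omega)(3-\beta)>1$, and it fails if $(1+\omega)(3-\beta)<1$.*

When $\tau$ is the average degree we have $\omega=0$, and the algorithm fails for every $\beta>2$. With the same $\tau$, the symmetric degree-corrected Laplacian has a constant eigengap and noise $O(\epsilon)$, so its bottom eigenspace is consistent (Qin and Rohe, 2013). For $\beta\ge5/2$, no $\omega<1$ rescues the singular vectors.

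Theorem 2 follows from a statement about general degree sequences.

**Theorem 3 (Main Theorem, general degrees)** *Consider symmetric models and take $\delta=1/n$. Suppose that $w_{\min}\to\infty$, $\epsilon\to0$ and $\zeta=o(h)$. Let $\nu=\psi(\sigma_*)/h$.*

1. *If $\nu\to\infty$, then Algorithm 1 succeeds.*
2. *If $\nu\to0$ and $\sum_u w_u^3/S_u^2=o\big(w_{\max}\sum_u w_u^2/S_u^2\big)$, then it fails.*
3. *If $\sum_u w_u^3=o\big(w_{\max}\sum_u w_u^2\big)$, then the threshold is sharp. The algorithm succeeds if $\liminf\nu>1$ and fails if $\limsup\nu<1$. In the latter case, $\|\mathbf P_{\hat{\mathcal U}}b_i\|\to0$ in probability for $i\ge2$ as well.*

The moment conditions in parts 2 and 3 say that $a_1$ and $b_1$, respectively, put vanishing mass on nodes of degree comparable to $w_{\max}$.

To read the threshold, define
$$\kappa=\frac{\sum_u w_u^2}{\sum_u w_u},\qquad \kappa_\tau=\frac{\sum_u w_u^2/S_u^2}{\sum_u w_u/S_u^2}.$$
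By (2),
$$\nu^2\asymp\frac{\kappa\,\kappa_\tau}{w_{\max}} . \tag{4}$$
Since $1/S_u^2$ decreases in $w_u$, we have $\kappa_\tau\le\kappa$ for every $\tau$.

For comparison, $A$ has nonzero eigenvalues $\kappa$ and $\theta\kappa$, and in this regime $\|\hat A-A\|=O(\sqrt{w_{\max}})$ (Bandeira and van Handel, 2016). So the top eigenspace of the adjacency matrix is consistent once $\kappa^2\gg w_{\max}$. Whenever $\nu\to\infty$, no normalization was needed.

To illustrate part 3, let each cluster have one hub, and let all other nodes have expected degree $d\in[\ln^2n,n^{1/4}]$. Take $\tau\le d$. Then $\alpha\sim\rho\sim d/(d+\tau)$ and $h\sim\sqrt{w_{\max}}/(d+\tau)$. The algorithm passes from success to failure at
$$\sqrt{w_{\max}}=\theta d\,\frac{2-\theta\rho}{1-\theta\rho}.$$

### 4.1. Main Lemmas

Four lemmas are needed, and they are proved in the Appendix. Assume $\epsilon\le c$, and write
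$$Z=S^{-1}(\hat A-A),\qquad E=S^{-1}(\hat S-S),\qquad \Xi=\hat L-L .$$
Thus $S^{-1}\Xi=E-Z$. Let $J_\xi$ be the coordinate projection onto $\{v:h_v\ge\xi\}$. Let $\Pi_\xi$ be the projection onto the sum of the range of $J_\xi$ and the row and column spaces of $X$.

**Lemma 4 (Noise Concentration)** *With probability at least $1-\delta/2$:*

1. $\|E\|\le C\epsilon$.
2. *For all $g$, $\ \|Zg\|\le C(\|Hg\|+\epsilon\|g\|)$ and $\|HZg\|\le C\epsilon(\|Hg\|+\epsilon\|g\|)$.*
3. *For all $\xi\ge\epsilon$, the matrix $Y_\xi=ZH^{-1}J_\xi$ satisfies $\|Y_\xi^\top Y_\xi-J_\xi\|+\|\Pi_\xi Y_\xi\|\le C\epsilon/\xi$.*

**Lemma 5 (Signal and Noise)** *Let $\Lambda=L_\tau^{-1}-S^{-1}$. With probability at least $1-\delta/2$,*
$$\|\Lambda\Xi\|+\|H\Lambda\Xi\|\le C\epsilon.$$

**Lemma 6 (Shadow Embedding)** *Suppose the conclusions of Lemma 4 hold. Then there are a coordinate projection $J$ with $\|H(I-J)\|\le C\epsilon$, an orthogonal matrix $O$ fixing the vectors named in Theorem 1, and an $n\times n$ matrix $B$, such that*
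$$B\oplus0=O\begin{pmatrix}0&0\\HJ&0\end{pmatrix}O^\top$$
*and, for all $g$,*
$$\|Hg\|\le\|g\|+\|Bg\|,\qquad \|(Z-B)g\|\le C\zeta(\|g\|+\|Bg\|).$$

**Lemma 7 (Subspace Perturbation)** *Let $M,M'$ be invertible, $\sigma>0$ and $\eta\le1/2$. Each of the following conditions implies $\|F_\sigma(M)-F_\sigma(M')\|\le2\eta$.*

1. *$M'=R_1MR_2$, where $\|R_1-I\|\le\eta$ and $\|R_2-I\|\le\eta$.*
2. *$\|(M'-M)g\|\le\eta(\sigma\|g\|+\|Mg\|)$ for all $g$.*
3. *$\|(M'^{-1}-M^{-1})g\|\le\eta(\|g\|/\sigma+\|M^{-1}g\|)$ for all $g$.*

### 4.2. Proofs of the Main Theorems

**Proof** (Of Theorem 1) Assume the conclusions of Lemmas 4 and 5. Take $J,O,B$ from Lemma 6, and put $M=\Delta'-B$. Conjugation by $O$ preserves $X\oplus0$. Hence
$$B^2=XB=X^\top B=0 \tag{5}$$
and
$$O^\top(M\oplus I)O=\begin{pmatrix}\Delta'&0\\-HJ&I\end{pmatrix}=\tilde\Delta\begin{pmatrix}I&0\\H(I-J)&I\end{pmatrix}.$$
Also put
$$M'=(I+E)\hat\Delta'=S^{-1}(L_\tau+\Xi)=\Delta'+E-Z .$$
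By part 1 of Lemma 7, it suffices to show that $\|F_\sigma(M)-F_\sigma(M')\|\le C\zeta$ for all $\sigma$.

*The case $\sigma\ge1$.* By (5), $X$ and $B$ have orthogonal ranges, so $\|Bg\|\le\|(X+B)g\|\le\|g\|+\|Mg\|$. Therefore
$$\|(M'-M)g\|\le\|Eg\|+\|(Z-B)g\|\le C\zeta(\|g\|+\|Mg\|),$$
and part 2 of Lemma 7 applies.

*The case $\sigma\le1$.* We compare inverses. Factor $M'=\Delta'(I-Z')$, where
$$Z'=-L_\tau^{-1}\Xi=Z-E-\Lambda\Xi .$$
The matrix $Z'$ need not be small, but its square is small in the norm $\|g\|_+=\|g\|+\|Hg\|$. Indeed, Lemmas 4 and 5 and the identity $HE=EH$ give
$$\|Z'g\|\le C(\|Hg\|+\epsilon\|g\|),\qquad \|HZ'g\|\le C\epsilon\|g\|_+ .$$
It follows that $\|Z'g\|_+\le C\|g\|_+$. Applying the same two bounds to $Z'g$ gives $\|Z'^2g\|_+\le C\epsilon\|g\|_+$.

Expand $(I-Z')^{-1}=(I+Z')(I-Z'^2)^{-1}$ as a Neumann series in this norm. Since $\|Z'-Z\|\le C\epsilon$, we get
$$\|((I-Z')^{-1}-I-Z)g\|\le C\epsilon\|g\|_+ .$$
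By Lemma 6,
$$\|((I-Z')^{-1}-I-B)g\|\le C\zeta(\|g\|+\|Bg\|). \tag{6}$$

Let $K=\Delta'^{-1}$. By (5), $M=\Delta'(I-B)$ and $M^{-1}=(I+B)K$. Hence $M^{-1}-I=XK+BK$, and the two summands have orthogonal ranges. Apply (6) to $Kg=g+XKg$:
$$\|(M'^{-1}-M^{-1})g\|\le C\zeta(\|g\|+\|XKg\|+\|BKg\|)\le C\zeta(\|g\|+\|M^{-1}g\|).$$
Part 3 of Lemma 7 now proves the first statement.

For the second statement, take $\sigma=\tilde\sigma_j$. Weyl's inequality gives $|(1+\hat\sigma_j^2/\tilde\sigma_j^2)^{-1}-\tfrac12|\le C\zeta$. ■

**Proof** (Of Theorem 3) Let $t=\max(\psi(\sigma_*),h)$ and $m=\min(1,t)$, and define $\sigma<1$ by $\psi(\sigma)=t$. Then $\sigma t\asymp m$ and $\zeta=o(m)$.

Identify $g$ with $(g,0)$, and let $\tilde H$ be the map $(g,g')\mapsto(0,Hg)$. By (3),
$$\tilde K:=\tilde\Delta^{-1}=I+\tilde H+\sum_i\gamma_i\,(a_i,Ha_i)\,b_i^\top .$$
Here $\|Ha_i\|^2\le C/w_{\min}\to0$, by (9) in the Appendix.

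*Step 1: separating hubs from clusters.* We replace $\tilde K$ by
$$K'=I+\tilde H_{\mathcal H}+\sum_i\gamma_i'\,a_i'b_i'^\top,$$
where $\tilde H_{\mathcal H}$ retains only the columns in a set $\mathcal H$ of nodes. A primed quantity equals the unprimed one unless we say otherwise.

- In part 1, take $\mathcal H=\emptyset$.
- In part 2, the moment condition and (2) give $\|Ha_i\|=o(h)$. Choose $\iota\to0$ with $\|Ha_i\|=o(\iota h)$, and let $\mathcal H=\{v:h_v\ge\iota h\}$. Obtain $a_i'$ from $a_i$ by zeroing its entries on $\mathcal H$. Set $\gamma'_i=0$ for $i\ge2$.
- In part 3, we have $\|Hb_i\|=o(h)$. Also $\|Ha_i\|\le C\|Hb_i\|$, because $1/S_u^2$ decreases in $w_u$. Choose $\iota$ and $\mathcal H$ as above for both families, and zero both $a_i$ and $b_i$ on $\mathcal H$.

In every case, $\|a_i'-a_i\|$ and $\|b_i'-b_i\|$ are $o(1)$, while $\|\tilde H-\tilde H_{\mathcal H}\|$ and $|\gamma_i'-\gamma_i|$ are $o(t)$. Vectors with different indices remain orthogonal, because membership in $\mathcal H$ depends only on $w_v$.

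We claim that
$$\|F_\sigma(\tilde\Delta)-F_\sigma(K'^{-1})\|=o(m). \tag{7}$$
If $\alpha\le1/2$, then $\rho\le\alpha$ gives $\gamma_1\le2\alpha\le Ct$. So $\|K'-\tilde K\|=o(t)=o(m/\sigma)$, and part 3 of Lemma 7 applies.

If $\alpha>1/2$, then $m\asymp1$. Choose $R_1,R_2=I+o(1)$ with $R_1(a_i,Ha_i)=a_i'$ and $R_2^\top b_i=b_i'$ for all $i$. Then $\|K'-R_1\tilde KR_2\|=o(1+t)=o(1/\sigma)$, and parts 1 and 3 of Lemma 7 apply. This proves (7).

*Step 2: reading off the subspace.* In each case we check below that $K'^{-1}$ has at least $k$ singular values with $\psi\ge(1-o(1))t$. They give eigenvalues of $F_\sigma(K'^{-1})$ that are at least $\frac12-o(m)$. In contrast, for fixed $\eta>0$, a singular value with $\psi\le(1-\eta)t$ gives an eigenvalue at most $\frac12-\Omega(m)$.

By Theorem 1 and (7), the $k$ smallest singular values of $\hat\Delta'\oplus I$ are therefore below $1$, so they belong to $\hat\Delta'$. By the theorem of Davis and Kahan (1970), $O^\top\hat{\mathcal U}$ is asymptotically orthogonal to the right singular subspace of $K'^{-1}$ on which $\psi\le(1-\eta)t$. Recall that $O$ fixes every $a_i$ and $b_i$, and hence fixes $\mathcal U$.

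In the success cases, $K'$ is an orthogonal direct sum of hub blocks, the $k$ blocks $I+\gamma_ia_i'b_i'^\top$, and an identity. By Lemma 11, each of these $k$ blocks contributes exactly one singular value of $K'^{-1}$ below $1$. That value has $\psi\ge(1-o(1))t$, and the associated vectors span a space converging to $\mathcal U$. All other singular values have $\psi\le h\le(1-\eta)t$ for some fixed $\eta>0$. So the algorithm succeeds.

In the failure cases, $t=h$. Compress $K'$ to the nodes of $\mathcal H$ and their shadows. The result is the direct sum of the blocks $\left(\begin{smallmatrix}1&0\\h_v&1\end{smallmatrix}\right)$. By symmetry at least $k$ nodes have $h_v=h$, which supplies the required $k$ singular values.

It remains to place the informative vectors. In part 2, both $K'$ and $K'^\top$ fix $a_i'$ for $i\ge2$, so these vectors have $\psi=0$. In part 3, the span of $\{a_i',b_i':i\ge2\}$ is invariant under $K'$ and $K'^\top$, and on it $\psi\le(1+o(1))\psi(\sigma_*)\le(1-\eta)t$. The stated orthogonality follows. ■

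## 5. Lower Bounds

Theorem 1 requires $s$ to exceed a large multiple of $\ln n$. Regularization is also used at bounded degree, and the next theorem covers that regime. It holds for every graph. Let $\deg$ denote the vector of degrees.

**Theorem 8** *Let $G$ be any graph and let $\tau>0$. Every unit right singular vector $f$ of $\hat\Delta'$, with singular value $\sigma$, satisfies*
$$\psi(\sigma)\,\|f\|_1\le 2\|\deg\|/\tau .$$
*Suppose also that $G$ contains at least $2k\sqrt{(1+d/\tau)\|\deg\|_1}$ node-disjoint stars, each having $r\ge1$ leaves of degree at most $d$ in $G$. Then each of the bottom $k$ right singular vectors satisfies*
$$\|f\|_1\le4(1+d/\tau)\,\|\deg\|/\sqrt r .$$

Consider the ordinary planted partition model, with fixed cluster proportions and with $np$ and $nq$ fixed and positive. With high probability, $\|\deg\|=O(\sqrt n)$. For each fixed $r$, with high probability a positive fraction of the nodes have $r$ neighbors of degree one.

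Theorem 8 then gives $\|f\|_1=o(\sqrt n)$, uniformly over all $\tau\ge1$. So $\hat{\mathcal U}$ is asymptotically orthogonal to every cluster indicator, however large the constant $n(p-q)$ is.

The last theorem compares the singular gap with the spectral gap when there is no correction.

**Theorem 9** *Let $G$ be a connected simple graph on $n\ge2$ nodes. Let $\lambda_2$ and $\sigma_2$ be the second smallest eigenvalue and the second smallest singular value of $I-\hat T^{-1}\hat A$. Then*
$$n^{-1/2}\lambda_2\le\sigma_2\le4n^{1/4}\lambda_2 .$$
*Both bounds are attained up to absolute constants, and the first is attained on graphs with $\lambda_2=1/2$.*

In particular, no positive function of the conductance alone is a lower bound for $\sigma_2$.

## 6. Related Work

The closest work is that of CCT, from which we take the model, the matrix and the algorithm. The symmetric degree-corrected Laplacian was analyzed by Qin and Rohe (2013). Related regularizations were analyzed by Joseph and Yu (2016) and, at bounded degree, by Le et al. (2017).

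Dall'Amico et al. (2021) connect the eigenvectors of $\hat S^{-1}\hat A$ with the Bethe Hessian, which Dong and McKenzie (2026) show to reach the Kesten–Stigum threshold. Modell and Rubin-Delanchy (2021) study eigenvectors of the random-walk Laplacian under degree heterogeneity. All of these results concern symmetric matrices, or eigenvectors of matrices similar to symmetric ones. They do not determine the singular vectors of $\hat\Delta'$.

Localization on hubs is well understood for adjacency matrices. See Mihail and Papadimitriou (2002), Gulikers et al. (2017) for block models, and Alt et al. (2021) for precise formulas in Erdős–Rényi graphs. The exponent $5/2$ and the comparison of $\kappa$ with $\sqrt{w_{\max}}$ are due, for the adjacency matrix, to Chung et al. (2003). It is also known that unequal noise levels bias singular vectors through the diagonal of the Gram matrix (Florescu and Perkins, 2016; Zhang et al., 2022). Our $H^2$ is such a diagonal.

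Those works concern the largest eigenvalues or singular values, where additive errors suffice. To our knowledge, Theorem 1 is the first description of the small singular values and singular subspaces of a random-walk Laplacian with general degrees.

Our probabilistic estimates use the matrix Bernstein inequality of Tropp (2012). Lemma 7 is the classical comparison of operators through their graphs (Kato, 1966). Near-isometries whose distortion depends on the scale, as in Lemma 6, are used for eigenvalue estimation by Swartworth and Woodruff (2024).

## Appendix A. Appendix

**Lemma 10** (Tropp, 2012, Theorem 1.6) *Let $Y_i$ be independent centered random matrices with at most $n$ rows and columns. Suppose that $\|Y_i\|\le b$, and that $\|\sum_i\mathbb EY_iY_i^\top\|$ and $\|\sum_i\mathbb EY_i^\top Y_i\|$ are at most $\mathsf v$. Then*
$$\Pr\Big[\big\|\textstyle\sum_i Y_i\big\|\ge x\Big]\le2n\exp\Big(\frac{-x^2/2}{\mathsf v+bx/3}\Big).$$

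We use this $O(n)$ times in the form $\|\sum_i Y_i\|\le C(\sqrt{\mathsf v\ell}+b\ell)$, with $C$ large enough for a union bound.

**Lemma 11** *Let $a,b$ be unit vectors with $\langle a,b\rangle\ge0$, let $\gamma>0$, and put $y=b+\gamma a/2$. Then $I+\gamma ab^\top$ has exactly one singular value above $1$, namely $\lambda=\gamma/2+\|y\|$. Its left singular vector is proportional to $a+y/\|y\|$, and*
$$\psi(1/\lambda)=\gamma\,(1+\langle a,b\rangle/\lambda)\in[\gamma,2\gamma].$$

**Proof** The matrix times its transpose equals $I+\gamma(ay^\top+ya^\top)$. The only positive eigenvalue of $ay^\top+ya^\top$ is $\langle a,y\rangle+\|y\|$, with eigenvector $a+y/\|y\|$. The formulas follow from $\|y\|^2=1+\gamma\langle a,b\rangle+\gamma^2/4$. ■

### A.1. Proof of Theorem 2

**Proof** (Of Theorem 2) Nodes with $w_u\le2w_{\min}$ account for a constant fraction of $W$. So $\mu\asymp s^{-2}$ and $h^2\asymp w_{\max}/s^2$. Since $s\ge\ln^2n$ and $\omega<1$, we have $\epsilon\to0$ and $\zeta=o(h)$.

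Summing over dyadic ranges of degrees gives
$$\kappa=w_{\max}^{(3-\beta)_+}n^{o(1)},\qquad \kappa_\tau=s^{(3-\beta)_+}n^{o(1)},\qquad \sum_u\frac{w_u^3}{S_u^2}=O\Big(s\sum_u\frac{w_u^2}{S_u^2}\Big).$$
The last estimate verifies the moment condition in part 2 of Theorem 3. By (4),
$$\nu^2=w_{\max}^{(1+\omega)(3-\beta)_+-1+o(1)}.$$
Parts 1 and 2 of Theorem 3 complete the proof. ■

### A.2. Proofs of the main lemmas

**Proof** (Of Lemma 4) Lemma 10 gives $|\deg(u)-w_u|\le C(\sqrt{w_u\ell}+\ell)$ for all $u$, which proves part 1.

Fix $\xi\ge\epsilon$, and put $\eta=\epsilon/\xi$ and $Q=\mathrm{diag}(1/\max(h_v,\xi))$. We will show that
$$\|QZ^\top ZQ-Q^2H^2\|\le C\eta,\qquad \|HZQ\|\le C\epsilon,\qquad \|\Pi_\xi ZQ\|\le C\eta. \tag{8}$$
Taking $\xi=\epsilon$ gives part 2. Part 3 follows from $Y_\xi=ZQJ_\xi$. It suffices to check part 3 when $\xi$ is one of the values $h_v$, so at most $n+1$ values of $\xi$ are used.

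*The first bound.* Order the nodes by increasing $w_u$. Write $Z=Z^++Z^-$, where $Z^+$ contains the entries $(u,v)$ with $u\le v$. The entries of $Z^-$ are independent and bounded by $1/s$. Their variances sum to at most $1/s$ in each row. The same holds in each column $v$, since $\sum_{u>v}A_{uv}/S_u^2\le w_v/S_v^2$. Lemma 10 gives $\|Z^-\|\le C\epsilon$, so $\|Z^-Q\|\le C\eta$.

The rows $z_u$ of $Z^+$ are independent, and $\|z_u\|^2\le(\deg(u)+w_u)/S_u^2$. By the Chernoff bound, $\|z_u\|^2\le3/s$ except with probability $e^{-s/3}$. Replace $z_u$ by zero when this fails. Since $s\ge\ell/c^2$, no row changes except with probability $\delta/8$. The replacement changes the mean of $\sum_uQz_uz_u^\top Q$ by at most $n^2e^{-s/3}/(s\xi)^2\le\eta^2$.

Before the replacement, this mean is diagonal and within $1/(s\xi^2)\le\eta^2$ of $Q^2H^2\preceq I$. Apply Lemma 10 to the centered truncated terms, with $b=\mathsf v=3/(s\xi^2)$. It gives
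$$\|Q(Z^+)^\top Z^+Q-Q^2H^2\|\le C\eta.$$
Adding back $Z^-Q$ proves the first bound.

*The other two bounds.* Let $Y$ be deterministic. Split $\hat A-A$ into its two triangular parts, and expand $Y(\hat A-A)Q$ entry by entry. Lemma 10 applies to each part with $b=\|Y\|/\xi$ and
$$\mathsf v=\max\Big\{\|YT^{1/2}\|^2/\xi^2,\ \ \max_vQ_{vv}^2\sum_uA_{uv}\|Ye_u\|^2\Big\}.$$
By (2), $Q_{vv}^2\,\mu w_v\le C$ and $\mu/\xi^2\le1/s$.

For $Y=HS^{-1}$, we have $Y_{uu}^2\le C\mu w_u/S_u^2\le C\mu/s$. Hence $b\le C/s$ and $\mathsf v\le C/s$, which gives the second bound.

For $Y=\Pi_\xi S^{-1}$, we have $b\le1/(s\xi)$ and $\|YT^{1/2}\|^2\le1/s$. Also
$$\mathrm{tr}\,\Pi_\xi\le\sum_vh_v^2/\xi^2+2k\le C\mu W/\xi^2+2k .$$
By (1) and $W\ge n\ge k^2$, we have $kw_{\max}\le CW$. Therefore
$$Q_{vv}^2\sum_uA_{uv}\frac{(\Pi_\xi)_{uu}}{S_u^2}\le\frac{CQ_{vv}^2w_v}{sW}\,\mathrm{tr}\,\Pi_\xi\le\frac{C}{s\xi^2}.$$
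This gives the third bound in (8). ■

**Proof** (Of Lemma 5) The smallest eigenvalue of $L_\tau$ is $\tau$, so $\Lambda$ itself can be arbitrarily large. We use the fact that it is applied only to vectors orthogonal to $\mathbf 1$.

By (1), every $f$ satisfies
$$f^\top Lf\ge c\min_x\sum_uw_u(f_u-x)^2.$$
This has two consequences. First, $L_\tau\succeq csI$ on the invariant subspace $\mathbf 1^\perp$. Second, the second largest eigenvalue of $N=S^{-1/2}AS^{-1/2}$ is at most $1-c$. From (1) we also get $\|N\|_F\le C$.

Write
$$\Lambda=S^{-1/2}N(I-N)^{-1}S^{-1/2}=\Lambda_1+\Lambda_0,$$
where $\Lambda_1$ is the rank-one contribution of the top eigenvalue of $N$. Call a matrix $Y$ *good* if
$$\|YL^{1/2}\|_F\le C/\sqrt s\qquad\text{and}\qquad \max_{u,v}\|Y(e_u-e_v)\|\le C/s .$$

We have $\|S^{1/2}\Lambda_0S^{1/2}\|_F\le C$ and $L\preceq2S$. By (2), $\|HS^{-1/2}\|\le C/s$. So $\Lambda_0$ and $H\Lambda_0$ are good.

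The lower bound for $L_\tau$ on $\mathbf 1^\perp$ gives $\|\Lambda L^{1/2}\|\le C/\sqrt s$ and $\|\Lambda(e_u-e_v)\|\le C/s$. The same bounds hold for $\Lambda_1=\Lambda-\Lambda_0$. Since $\Lambda_1$ has rank one, it is good.

The range of $\Lambda_1$ is spanned by the positive Perron vector $\varphi$ of $X$. By (1), after scaling, $\varphi_u\asymp w_u/S_u$. For any vector with this property,
$$\frac{\|H\varphi\|^2}{\|\varphi\|^2}\le C\mu\,\frac{\sum_u w_u^3/S_u^2}{\sum_u w_u^2/S_u^2}\le\frac{C\mu W}{\sum_u w_u^2/S_u^2}\le\frac{C}{w_{\min}}\le C. \tag{9}$$
Hence $H\Lambda_1$ is good, and so are $\Lambda$ and $H\Lambda$.

Finally,
$$\Xi=\sum_{u<v}(\hat A_{uv}-A_{uv})(e_u-e_v)(e_u-e_v)^\top .$$
For a good $Y$, Lemma 10 applies to $Y\Xi$ with $b\le C/s$ and
$$\mathsf v\le2\sum_{u<v}A_{uv}\|Y(e_u-e_v)\|^2=2\|YL^{1/2}\|_F^2\le C/s .$$
Thus $\|Y\Xi\|\le C\epsilon$. ■

**Proof** (Of Lemma 6) Let $\xi_j=2^{-j}$. Let $j_*$ be the largest $j$ with $\xi_j\ge C_0\epsilon$, where $C_0$ is a large constant. Put $J=J_{\xi_{j_*}}$, so that $\|H(I-J)\|\le2C_0\epsilon$. Define nested subspaces of $\mathbb R^{2n}$ by
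$$\mathcal E_{-1}=\mathrm{range}(\Pi_1)\oplus0,\qquad \mathcal E_j=\mathrm{range}(\Pi_{\xi_j})\oplus\mathrm{range}(J_{\xi_j})\quad(0\le j\le j_*).$$
The map $\Phi(g,g')=g+ZH^{-1}g'$ sends each shadow to its normalized noise column. By part 3 of Lemma 4, $\Phi$ changes inner products of unit vectors in $\mathcal E_j$ by at most $\eta_j=C\epsilon2^j\le1/10$. It is an exact isometry on $\mathcal E_{-1}$.

We correct $\Phi$ to an isometry $\Psi:\mathcal E_{j_*}\to\mathbb R^n$ with $\Psi(\mathcal E_j)=\Phi(\mathcal E_j)$. Set $\Psi=\Phi$ on $\mathcal E_{-1}$. On the orthogonal complement of $\mathcal E_{j-1}$ in $\mathcal E_j$, apply $\Phi$, project away from $\Phi(\mathcal E_{j-1})$, and take the isometric factor of the polar decomposition. Each of the two corrections has norm $O(\eta_j)$. Summing a geometric series gives
$$\|(\Psi-\Phi)|_{\mathcal E_j}\|\le C\epsilon2^j. \tag{10}$$

Extend $y\mapsto(\Psi y,0)$ to an orthogonal matrix $O$. It fixes $\mathcal E_{-1}$, which contains the vectors named in Theorem 1. Define
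$$U_1g=\Psi(Jg,0),\qquad U_2g=\Psi(0,Jg),\qquad B=U_2HU_1^\top .$$
Then $B\oplus0$ has the required form.

Let $D_0=J_1$, and let $D_j=J_{\xi_j}-J_{\xi_{j-1}}$ for $j\ge1$. Since $U_1D_0=D_0$,
$$\|Bg\|=\|HU_1^\top g\|\ge\|HD_0g\|\ge\|Hg\|-\|g\| .$$

For the approximation bound, write
$$Z-B=Z(I-J)+\sum_{j=0}^{j_*}(ZH^{-1}-U_2)D_jH+\sum_{j=1}^{j_*}U_2HD_j(I-U_1)^\top .$$
The first term has norm at most $C\epsilon$, by part 2 of Lemma 4. By (10), both $\|(ZH^{-1}-U_2)D_j\|$ and $\|(I-U_1)D_j\|$ are at most $C\epsilon2^j$.

The term with $j=0$ therefore sends $g$ to a vector of length at most $C\epsilon\|HD_0g\|\le C\epsilon\|Bg\|$. For $j\ge1$ we have $\|HD_j\|\le2^{1-j}$, so each remaining term has norm at most $C\epsilon$. The terms of the first sum act on disjoint coordinates, and the terms of the second sum have orthogonal ranges. Together the terms with $j\ge1$ thus have norm at most $C\epsilon\sqrt{j_*}\le C\zeta$. ■

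**Proof** (Of Lemma 7) The matrix $F_\sigma(M)$ is the upper left block of the projection onto
$$\mathcal G(M)=\{(g,Mg/\sigma)\}=\{(\sigma M^{-1}g,g)\}.$$
For two subspaces of equal dimension, the distance between their projections equals the largest distance from a unit vector of one to the other. So it suffices to match each point of $\mathcal G(M)$ with a point of $\mathcal G(M')$ at relative distance at most $2\eta$.

Under condition 1, match $(g,Mg/\sigma)$ with $(R_2^{-1}g,R_1Mg/\sigma)$. Under condition 2, match it with $(g,M'g/\sigma)$. Under condition 3, match $(\sigma M^{-1}g,g)$ with $(\sigma M'^{-1}g,g)$. ■

### A.3. Proofs from Section 5

**Proof** (Of Theorem 8) The matrix $\Gamma=(\hat L+\tau I)^{-1}$ is symmetric and entrywise nonnegative, and its column sums equal $1/\tau$. Also $\hat K:=\hat\Delta'^{-1}=\Gamma\hat S$.

Let $g$ be the unit left singular vector paired with $f$. Then $f=\sigma\Gamma\hat Sg$ and $\hat S^{-1}g=\sigma\Gamma f$. Taking $\ell_1$ norms gives
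$$\frac{\|f\|_1}{\sigma}\le\sum_u\frac{\hat S_u}{\tau}|g_u|,\qquad \sigma\|f\|_1\ge\sum_u\frac{\tau}{\hat S_u}|g_u| .$$
Subtract the second inequality from the first. Since $\hat S_u/\tau-\tau/\hat S_u\le2\deg(u)/\tau$, the Cauchy–Schwarz inequality proves the first claim.

For the second claim, put $x=\sqrt r/(d+\tau)$ and $\lambda=x/2+\sqrt{1+x^2/4}$. Entrywise, $\hat K\ge I+\hat S^{-1}\hat A$. So the principal submatrix of $\hat K$ on one star has norm at least that of $\left(\begin{smallmatrix}1&0\\x&1\end{smallmatrix}\right)$, which is $\lambda$.

The entries of $\hat K-I$ are nonnegative and sum to $\|\deg\|_1/\tau$. Suppose there are $n_0$ stars, and choose $k$ of them uniformly at random. The entries joining different chosen stars have expected sum at most
$$\frac{k^2\|\deg\|_1}{n_0^2\,\tau}\le\frac x4.$$
Fix a choice that achieves this bound. It shows that $\hat K$ has $k$ singular values of size at least $\lambda-x/4\ge1$.

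The function $y\mapsto y-1/y$ is increasing and $2$-Lipschitz on $[1,\infty)$, and it equals $x$ at $\lambda$. Hence the $k$ smallest singular values of $\hat\Delta'$ have $\psi\ge x/2$. The first claim finishes the proof. ■

**Proof** (Of Theorem 9) Let $M=I-\hat T^{-1}\hat A$, and let $\bar f$ be the unweighted mean of $f$. The kernel of $M$ consists of the constant vectors, so $\sigma_2=\min_f\|Mf\|/\|f-\bar f\|$.

*The lower bound.* All degrees lie in $[1,n]$. Hence
$$\sqrt n\,\|Mf\|\ge\|\hat T^{1/2}Mf\|\ge\lambda_2\min_x\|\hat T^{1/2}(f-x)\|\ge\lambda_2\|f-\bar f\| .$$

*The upper bound.* We have $\sigma_2^2\le\|M\|_F^2/(n-1)\le4$, which settles the case $\lambda_2\ge1/2$. Otherwise, let $f$ be an eigenvector for $\lambda_2$. If $\bar f=0$, then $\sigma_2\le\lambda_2$. If not, scale $f$ so that $\bar f=1$, and put $y=\|f-\mathbf 1\|^2$. Then $\sigma_2^2\le\lambda_2^2(1+n/y)$.

Let $\mathcal N=\{u:f_u<0\}$. Both $|\mathcal N|$ and $\sum_{v\in\mathcal N}|f_v|$ are at most $y$. For $u\in\mathcal N$, the eigenvalue equation gives $\deg(u)|f_u|\le2\sum_{v\in\mathcal N}|f_v|$. Since $\langle\deg,f\rangle=0$,
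$$n\le\sum_{u\notin\mathcal N}\deg(u)f_u=\sum_{u\in\mathcal N}\deg(u)|f_u|\le2y^2 .$$
Thus $\sigma_2^2\le\lambda_2^2(1+\sqrt{2n})$.

*Sharpness of the lower bound.* Join two hubs by $r$ internally disjoint paths of length three. The eigenvalues of the walk are $\pm1$ and $\pm1/2$, so $\lambda_2=1/2$. Let $f$ take the values $3,1,-1,-3$ along every path. Then $Mf=\pm2$ at the hubs and $Mf=0$ elsewhere. Hence $\sigma_2\le2/\sqrt r$, and $n=2r+2$.

*Sharpness of the upper bound.* For even $r$, join a $3$-regular expander on $r^2$ nodes to a clique on $r$ nodes by a single edge $uv$, with $u$ in the expander. Both sides have volume of order $r^2$, so $\lambda_2=O(r^{-2})$.

Given $f$, let $g=Mf$. Summing $\hat Lf=\hat Tg$ over the expander gives $|f_u-f_v|\le4r\|g\|$.

On the expander, its own Laplacian sends $f$ to $\hat Tg-(f_u-f_v)e_u$, which has norm $O(r\|g\|)$. So $f$ is within Euclidean distance $O(r\|g\|)$ of a constant there. On the clique, the analogous vector also has norm $O(r\|g\|)$, and the Laplacian has spectral gap $r$. So $f$ is within $O(\|g\|)$ of a constant on the clique.

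The two constants differ by $O(r\|g\|)$, and the clique has $r$ nodes. Hence $\|f-\bar f\|=O(r^{3/2}\|g\|)$. Therefore $\sigma_2/\lambda_2=\Omega(\sqrt r)=\Omega(n^{1/4})$. ■
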